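# WHICH FAIRNESS OBJECTIVES CAN BE LEARNED FROM A SAMPLE OF CLIENTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair federated learning minimizes the worst weighted average of client losses over an uncertainty set $Q$, while the server hears from only a small random sample of clients. For a few special sets, a variational representation makes the required sample independent of the population size. We determine which uncertainty sets have this property, with no symmetry assumed among clients. We introduce the *dual entropy* of $Q$, the description length of the shortest dual variable that separates the objective across clients. When a small fraction of contacts may fail arbitrarily, the number of contacts needed for training is proportional to the dual entropy, up to constant changes in accuracy and factors that depend only on the accuracy, the failure rate and the largest weight. Without failures, it lies between the dual entropy and its square root, and the square root is attained. A short variational representation is therefore necessary for any algorithm to succeed, and it is sufficient for a single reweighted gradient method. We also show that the dual entropy is equivalent to a combinatorial dimension, which counts the ways a client's weight can fall while its loss rises.

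## 1 INTRODUCTION

A federated system may serve millions of clients and reach only a few hundred in a round. The server has little control over who is available, and some of the clients it contacts never reply. This causes little trouble for the average loss, since a sample mean estimates a population mean at a rate that does not depend on the population size $n$.

Fairness makes the problem harder. Mohri et al. (2019) replace the average by its worst case over an uncertainty set of client weights, so the weight one client deserves depends on the losses of all the others. Methods for general uncertainty sets maintain a weight for each client, and their guarantees require a number of contacts that grows with $n$ (Mohri et al., 2019; Deng et al., 2020; Lan and Zhang, 2022; Mehta et al., 2024). Guarantees free of $n$ are known for objectives that treat clients anonymously, such as conditional value at risk (CVaR), divergence balls and spectral risks (Levy et al., 2020; Mehta et al., 2023; see also Rahimi and Kalogerias, 2026). Many fairness requirements are not anonymous, because they refer to a client's region, demographic groups or individual entitlement.

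Our starting point is *Fairness-Aware Federated Learning* (Anonymous), which we call FAFL. It gives each client its own range of weights $[0,1/\alpha_i]$. Following Rockafellar and Uryasev (2000), it separates the objective across clients with one shared dual variable, and this permits partial participation. FAFL closes by asking about more structured uncertainty, such as intervals $[a_i,b_i]$. We study the general question: *which uncertainty sets can be trained from few sampled clients, by any method?*

We answer it with a quantity $D(\epsilon)$, the dual entropy of the uncertainty set. Let $N_\delta(\epsilon)$ be the number of contacts needed to reach accuracy $\epsilon$ on convex losses when any $\delta$ fraction of contacts may fail. For every uncertainty set with weights at most $\tau$, and every $\delta>0$ below a threshold depending only on $\epsilon/\tau$, we prove

$$
\frac{c\,\delta^2\epsilon^2}{\log^5(1/\epsilon)}\,D(11\epsilon)\;\le\;N_\delta(\epsilon)\;\le\;\frac{C\tau^2}{\epsilon^4}\,D(\epsilon/4). \tag{1}
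$$

Neither $n$ nor the model dimension appears. Thus $D$ plays the role for uncertainty sets that scale-sensitive dimensions play for hypothesis classes (Alon et al., 1997). To our knowledge, no such characterization was known. Our contributions are the following.

- We give one algorithm that attains the upper bound in (1) for every uncertainty set, in $O(1/\epsilon^2)$ rounds.
- We prove the lower bound by extracting a variational representation from an arbitrary training protocol. Without dropouts, the same method gives a lower bound of order $\sqrt D$, which is optimal.
- We show that $D$ is equivalent to a combinatorial *reversal dimension*, which has a direct fairness interpretation.
- We apply these results to client-specific intervals combined with $d$ overlapping group quotas. At fixed accuracy, weight cap and dropout rate, $O(d)$ contacts suffice, and $\Omega(d)$ can be necessary. Intervals alone, the case raised in FAFL, need $O(1)$.

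The closest structural result comes from property testing. Blais and Yoshida (2016) show that properties testable from constantly many samples are essentially symmetric within constantly many parts. Their number of parts is at least doubly exponential in the sample size, and their result does not concern optimization. Blanc and Valiant (2024) relate adaptive to oblivious contamination with a fourth-power loss in sample size, and they exhibit a quadratic gap like the one in Section 6. Our proofs borrow the idea of measuring a function by the entropy of its gradients (Chatterjee and Dembo, 2016; Eldan, 2018), together with Maurey's sampling argument (Pisier, 1981).

Section 2 describes the setting and Section 3 introduces the two complexity measures. Section 4 gives the algorithm, Section 5 the upper and lower bounds, and Section 6 examples. The proofs are in the appendix.

## 2 PRELIMINARIES

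**Notation:** Client $i\in[n]$ is sampled with probability $p_i>0$. We write $\mathbb E[v_i]=\sum_ip_iv_i$, and use $\mathbf E$ for expectations over other randomness. Positive universal constants are denoted by $c$ and $C$, and logarithms are natural. The vector $z^{i\leftarrow x}$ is $z$ with entry $i$ replaced by $x$. For a list $S=(i_1,\dots,i_K)$, we put $z_S=(z_{i_1},\dots,z_{i_K})$.

**Federated Learning Scenario:** An uncertainty set with cap $\tau\ge1$ is a nonempty compact convex set
$$Q\subseteq\{q\in[0,\tau]^n:\mathbb E[q_i]=1\}.$$
It defines the objective
$$\rho(z)=\max_{q\in Q}\mathbb E[q_iz_i],\qquad f_Q(\omega)=\rho\big(f^1(\omega),\dots,f^n(\omega)\big),$$
where $f^i$ is the loss of client $i$. Note that $|\rho(z)-\rho(z')|\le\tau\,\mathbb E|z_i-z_i'|$, and that $\rho(az+b\mathbf 1)=a\rho(z)+b$ for $a\ge0$. The server knows $p$ and $Q$.

**Assumption 1.** *The model set $\mathcal W$ is a compact convex subset of a Euclidean space, with diameter at most 1. Each $f^i:\mathcal W\to[0,1]$ is convex, and clients return subgradients of norm at most 1.*

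**Partial Participation:** A protocol makes $T\ge1$ contacts, following a schedule of clients drawn i.i.d. from $p$. An adversary sees the losses and the whole schedule, but not the protocol's coins, and selects at most $\delta T$ contacts to fail. A failed contact reveals only the client's identity. A successful contact also returns the loss and a subgradient at a model chosen by the server.

We define $N_\delta(\epsilon)$ as the least $T$ for which some protocol outputs $\tilde\omega$ with $f_Q(\tilde\omega)\le\min f_Q+\epsilon$ with probability at least $2/3$, for all instances satisfying Assumption 1 and all adversaries. The case $\delta=0$ is the sampling scheme of FAFL.

## 3 THE COMPLEXITY OF AN UNCERTAINTY SET

### 3.1 PROBLEM FORMULATION

A *potential* is a tuple $g=(g_1,\dots,g_n)$ of convex, nondecreasing, $\tau$-Lipschitz functions on $[0,1]$ with $g_i(0)=0$. Its conjugates are
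$$g_i^*(w)=\max_{x\in[0,1]}\{wx-g_i(x)\},\qquad w\in[0,\tau].$$
Both $g_i$ and $g_i^*$ are nondecreasing with values in $[0,\tau]$. By the definition of the conjugate,
$$Y_g(z,q):=\mathbb E[g_i(z_i)+g_i^*(q_i)]\;\ge\;\mathbb E[q_iz_i].$$

**Definition 1 (Dual entropy).** *A finite set $\mathcal G$ of potentials is an $\epsilon$-dual family if, for all $z\in[0,1]^n$,*
$$\rho(z)\;\le\;\max_{q\in Q}\min_{g\in\mathcal G}Y_g(z,q)\;\le\;\rho(z)+\epsilon. \tag{2}$$
*The dual entropy $D(\epsilon)$ is $1+\log|\mathcal G|$ for a smallest such family.*

The first inequality in (2) is automatic. The index of $g$ acts as a shared dual variable, and the losses enter (2) only through the plain averages $\mathbb E[g_i(z_i)]$.

**Remark 1.** This definition includes two earlier approaches. For the set used in FAFL, the potential $g_i(x)=(x-\eta)_+/\alpha_i$ with $\eta\in[0,1]$ gives $Y_g=\eta+\mathbb E[(z_i-\eta)_+/\alpha_i]$. This is the variational representation of that paper, and a grid of values of $\eta$ is a dual family. Linear potentials instead give the covering numbers used by Mohri et al. (2019). In particular, $D$ is finite (Proposition 1(a)).

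### 3.2 CONNECTION TO FAIRNESS

Call $(z,q)\in[0,1]^n\times Q$ a *situation* if $q$ is a worst-case weighting for the losses $z$, that is, $\mathbb E[q_iz_i]=\rho(z)$. A client would expect more weight when its loss is higher. This expectation can fail because clients compete for weight. We measure the failure between two situations by
$$\operatorname{rev}\big((z,q),(z',q')\big)=\mathbb E\big[\big((z_i-z_i')(q_i'-q_i)\big)_+\big].$$

**Definition 2 (Reversal dimension).** *The reversal dimension is $V(\epsilon)=1+\log v$, where $v$ is the largest number of situations whose pairwise reversals all exceed $\epsilon$.*

**Theorem 1.** *For every $Q$ and $0<\epsilon\le1/2$,*
$$V(2\epsilon)\le D(\epsilon),\qquad D(7\epsilon)\le(\tau/\epsilon)^C\,V\big(10^{-5}(\epsilon/\tau)^5\big).$$

So large families of mutually reversing situations are the only obstruction to a short variational representation.

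## 4 THE PROPOSED ALGORITHM

For anonymous objectives, one can evaluate the same risk measure on a mini-batch (Levy et al., 2020). A general $Q$ has no evident restriction to a cohort of clients. A dual family supplies one.

Fix a smallest $\epsilon$-dual family $\mathcal G$, and let $W_K=\{w\in[0,\tau]^K:\frac1K\sum_jw_j\le1\}$. For a cohort $S=(i_1,\dots,i_K)$ with reported losses $v\in[0,1]^K$, define
$$\hat\rho_S(v)=\max_{w\in W_K,\;q\in Q}\;\min_{g\in\mathcal G}\Big\{\frac1K\sum_{j=1}^K\big[w_jv_j-g^*_{i_j}(w_j)\big]+\mathbb E[g_i^*(q_i)]\Big\}. \tag{3}$$
The cohort weights $w$ are penalized when some conjugate statistic exceeds that of the population weighting $q$.

**Lemma 1.** *The function $\hat\rho_S$ is convex and nondecreasing, and $w/K$ is a subgradient for any maximizer $w$ in (3). Changing one $v_j$ changes it by at most $\tau/K$. Changing one pair $(i_j,v_j)$ changes it by at most $2\tau/K$. With $b=\tau\sqrt{D(\epsilon)/(2K)}$, every $z\in[0,1]^n$ satisfies*
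$$\rho(z)-2b\;\le\;\mathbf E_S\,\hat\rho_S(z_S)\;\le\;\rho(z)+\epsilon+b.$$

**Algorithm 1** Cohort reweighting

**Input:** dual family $\mathcal G$, cohort size $K$, number of rounds $M$, initial model $\omega_1\in\mathcal W$.

**For** $t=1,\dots,M$:

1. Sample a cohort $S_t=(i_1,\dots,i_K)$ and send it $\omega_t$.
2. Receive $v_j=f^{i_j}(\omega_t)$ and a subgradient $\xi_j$. If contact $j$ fails, set $v_j=0$ and $\xi_j=0$.
3. Compute a maximizer $w$ in (3).
4. Let $\omega_{t+1}$ be the projection of $\omega_t-\frac1{K\sqrt M}\sum_jw_j\xi_j$ onto $\mathcal W$.

**Output:** $\tilde\omega=\frac1M\sum_t\omega_t$.

Clients keep no state and need not know $Q$. Our guarantees concern communication. For a general $Q$, finding $\mathcal G$ and solving (3) may be computationally expensive for the server.

## 5 THEORETICAL RESULTS

### 5.1 CONVERGENCE ANALYSIS

**Theorem 2.** *Under Assumption 1, with probability at least $2/3$, the following holds simultaneously for all sets of at most $\delta MK$ failed contacts:*
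$$f_Q(\tilde\omega)-\min f_Q\;\le\;\epsilon+\frac1{\sqrt M}+6\tau\sqrt{\frac{D(\epsilon)}K}+4\tau\sqrt{\delta\log(e/\delta)}.$$
*The last term is zero when $\delta=0$.*

Use an $\epsilon/4$-dual family, $M=\lceil16/\epsilon^2\rceil$ and $K=\lceil576\,\tau^2D(\epsilon/4)/\epsilon^2\rceil$. This gives the upper bound in (1) whenever
$$\delta\log(e/\delta)\le\big(\epsilon/(16\tau)\big)^2. \tag{4}$$

### 5.2 LOWER BOUNDS

**Theorem 3.** *For every $Q$, $0<\epsilon\le1/2$ and $0<\delta\le1$,*
$$N_\delta(\epsilon)\ge\frac{c\,\delta^2\epsilon^2}{\log^5(1/\epsilon)}\,D(11\epsilon),\qquad N_0(\epsilon)\ge\frac{c\,\epsilon^2}{\sqrt\tau\,\log^2(1/\epsilon)}\sqrt{D(13\epsilon)}.$$
*Both bounds hold for affine losses on $\mathcal W=[0,1]$, even if a successful contact reveals the client's entire loss function.*

The proof first turns a training protocol into an estimator of $\rho$. Tolerance to dropouts lets us make this estimator insensitive to each individual report. Every discrete gradient of its expectation can then be approximated from a few simulated runs, so these gradients have small entropy. A minimax argument turns them into a dual family.

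Theorems 1–3 together give the characterization.

**Corollary 1.** *For $0<\epsilon\le1/2$ and $\delta>0$ satisfying (4), inequality (1) holds, and*
$$\frac{c\,\delta^2\epsilon^2}{\log^5(1/\epsilon)}\,V(22\epsilon)\;\le\;N_\delta(\epsilon)\;\le\;(\tau/\epsilon)^C\,V\big(c(\epsilon/\tau)^5\big).$$
*For any collection of populations and uncertainty sets with a common cap, the following are equivalent, where "bounded" means uniformly over the collection:*

1. *$N_0(\epsilon)$ is bounded for every $\epsilon>0$.*
2. *For every $\epsilon>0$, $N_\delta(\epsilon)$ is bounded for some $\delta>0$.*
3. *$D(\epsilon)$ is bounded for every $\epsilon>0$.*
4. *$V(\epsilon)$ is bounded for every $\epsilon>0$.*

### 5.3 GENERALIZATION BOUNDS

The dual entropy also controls generalization from sampled clients to the whole population, without convexity. Define
$$\tilde f_S(\omega)=\max_{q\in Q}\min_{g\in\mathcal G}\Big\{\frac1K\sum_jg_{i_j}\big(f^{i_j}(\omega)\big)+\mathbb E[g_i^*(q_i)]\Big\}.$$
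Let $\mathfrak R_K=\mathbf E\sup_\omega\frac1K\sum_j\sigma_jf^{i_j}(\omega)$, where the $\sigma_j$ are independent uniform signs.

**Theorem 4.** *For arbitrary losses with values in $[0,1]$, with probability at least $1-\beta$ over the cohort,*
$$\sup_\omega|f_Q(\omega)-\tilde f_S(\omega)|\le\epsilon+2\tau\mathfrak R_K+\tau\sqrt{\frac{D(\epsilon)+\log(1/\beta)}{2K}}.$$

## 6 EXAMPLES

**Proposition 1.** *Let $0<\epsilon\le1/2$.*

*(a) Covers. If $Q$ is covered by $J$ balls of radius $\epsilon$ in $L_1(p)$ with centers in $Q$, then $D(\epsilon)\le1+\log J$.*

*(b) Types. Suppose the clients fall into $d$ types, and $p$ and $Q$ are invariant under permutations within types. Then $D(\epsilon)\le Cd\sqrt{\tau/\epsilon}$.*

*(c) Intervals and quotas. Let $u_i\in\mathbb R^d$ be arbitrary client features and let $\mathcal C\subset\mathbb R^d$ be compact and convex. Suppose the uncertainty set has the form*
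$$Q=\{q:a_i\le q_i\le b_i,\ \mathbb E[q_iu_i]\in\mathcal C\},\qquad 0\le a_i\le b_i\le\tau.$$
*Then $D(\epsilon)\le Cd\log(\tau/\epsilon)$.*

*(d) Regions. Let $p$ be uniform, and divide the clients into $d$ regions of equal even size. Let $Q$ consist of all $q\in[0,2]^n$ with average 1 in each region. Then $V(1/4)\ge d/8$. If each region has two clients, then $N_0(\epsilon)\le C\sqrt n/\epsilon^2$.*

In (c), the choice $u_i=1$ and $\mathcal C=\{1\}$ gives the intervals asked about in FAFL. Adding group indicators as features imposes quotas on overlapping groups, with no conditioning or strict feasibility assumption. Part (d) shows that the linear dependence on $d$ is necessary under dropouts.

For regions of size two, and small fixed $\epsilon$ and $\delta>0$, we obtain
$$D=\Theta(n),\qquad N_0=\Theta(\sqrt n),\qquad N_\delta=\Theta(n).$$
Hence the square root in Theorem 3 cannot be improved.

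## 7 CONCLUSION

A fairness objective with bounded weights can be trained from few sampled clients exactly when it has a short variational representation, or equivalently a small reversal dimension. Under dropouts, the number of contacts is linear in these quantities.

Three questions remain. Our bounds leave polynomial gaps in $\tau/\epsilon$ and $1/\delta$, and specialized analyses give better accuracy dependence for objectives such as CVaR. We have not determined when the server's computation can be made efficient. Finally, a server that chooses which clients to contact may be governed by a different dimension.

## REFERENCES

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

Anonymous. Fairness-aware federated learning. Manuscript under double-blind review.

E. Blais and Y. Yoshida. A characterization of constant-sample testable properties. arXiv:1612.06016, 2016.

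G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

E. M. Bronshtein. $\epsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 2016.

Y. Deng, M. M. Kamani, and M. Mahdavi. Distributionally robust federated averaging. *NeurIPS*, 2020.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 2018.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

G. Lan and Z. Zhang. Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117, 2022.

D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

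C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

R. Mehta, V. Roulet, K. Pillutla, L. Liu, and Z. Harchaoui. Stochastic optimization for spectral risk measures. *AISTATS*, 2023.

R. Mehta, J. Diakonikolas, and Z. Harchaoui. Drago: Primal-dual coupled variance reduction for faster distributionally robust optimization. arXiv:2403.10763, 2024.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.

M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

H. Rahimi and D. Kalogerias. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

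## A PROOF OF THEOREM 1

Throughout the appendix we use the bounded differences inequality (McDiarmid, 1989). If a function $X$ of independent variables changes by at most $c_j$ when variable $j$ changes, then
$$\mathbf Ee^{\lambda(X-\mathbf EX)}\le \exp\Big(\lambda^2\sum_jc_j^2/8\Big).$$
Hence each tail at distance $u$ has probability at most $\exp(-2u^2/\sum_jc_j^2)$. It also follows that the expected maximum of $J$ centered averages, each of $K$ independent variables in $[0,\tau]$, is at most $\tau\sqrt{\log J/(2K)}$. We call this the maximal inequality.

### A.1 From gradients to dual families

Let $s=\lceil1/\epsilon\rceil$ and $\Gamma=\{0,1/s,\dots,1\}$. An *array* is a tuple $\phi=(\phi_i)_{i\le n}$ of real functions on $\Gamma$, with norm $\|\phi\|=\mathbb E\max_x|\phi_i(x)|$. For $P:\Gamma^n\to\mathbb R$, define the arrays
$$\nabla P(z)_i(x)=\frac{P(z^{i\leftarrow x})-P(z^{i\leftarrow0})}{p_i},\qquad\mathcal K(P)=\operatorname{conv}\{\nabla P(z):z\in\Gamma^n\}.$$

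**Lemma A.1.** *Suppose $|P-\rho|\le a$ on $\Gamma^n$, and $\mathcal K(P)$ is covered by $J$ balls of radius $\epsilon$. Then $D(2a+3\epsilon)\le1+\log J$.*

*Proof.* Fix $y\in\Gamma^n$ and $q\in Q$. For a tuple $\pi=(\pi_i)$ of distributions on $\Gamma$, let
$$\Lambda(\pi,\phi)=\mathbb E\Big[\phi_i(y_i)+\sum_x\pi_i(x)\big(q_ix-\phi_i(x)\big)\Big].$$
Let $\pi^t$ be the product distribution whose $i$th coordinate is drawn from $\pi_i$ with probability $t$, and equals $y_i$ otherwise. Put
$$\phi^\pi=\int_0^1\mathbf E_{z\sim\pi^t}\nabla P(z)\,dt\in\mathcal K(P).$$
The expectation of $P$ is affine in each marginal. Differentiating in $t$ and integrating gives
$$\mathbf E_{z\sim\pi^1}P(z)-P(y)=\mathbb E\Big[\sum_x\pi_i(x)\phi_i^\pi(x)-\phi_i^\pi(y_i)\Big].$$
Since $\mathbb E[q_iz_i]\le\rho(z)\le P(z)+a$, it follows that
$$\Lambda(\pi,\phi^\pi)=P(y)+\mathbf E_{z\sim\pi^1}\big[\mathbb E[q_iz_i]-P(z)\big]\le\rho(y)+2a.$$

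The function $\Lambda$ is affine in each argument, and both arguments range over polytopes. By the minimax theorem, some $\phi\in\mathcal K(P)$ has $\max_\pi\Lambda(\pi,\phi)\le\rho(y)+2a$. Replacing $\phi$ by the center $\psi$ of a covering ball changes $\Lambda$ by at most $2\epsilon$. Writing $\psi_i^*(w)=\max_{x\in\Gamma}\{wx-\psi_i(x)\}$, we obtain
$$\mathbb E[\psi_i(y_i)+\psi_i^*(q_i)]\le\rho(y)+2a+2\epsilon.$$

For each center $\psi$, define $g_i(x)=\max_{w\in[0,\tau]}\{wx-\psi_i^*(w)\}$ on $[0,1]$. This function is convex, nondecreasing and $\tau$-Lipschitz. It satisfies $g_i\le\psi_i$ on $\Gamma$ and $g_i^*\le\psi_i^*$ on $[0,\tau]$. Subtracting $g_i(0)$ from each $g_i$ makes $g$ a potential and leaves $Y_g$ unchanged.

Finally, given $z\in[0,1]^n$ and $q\in Q$, round $z$ up to $y\in\Gamma^n$. One of these $J$ potentials satisfies
$$Y_g(z,q)\le Y_g(y,q)\le\rho(y)+2a+2\epsilon\le\rho(z)+2a+3\epsilon.\qquad\square$$

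### A.2 The first inequality

Assign to each situation $(z,q)$ a member $g$ of an $\epsilon$-dual family with $Y_g(z,q)\le\rho(z)+\epsilon$. The gaps $e_i=g_i(z_i)+g_i^*(q_i)-z_iq_i$ are nonnegative and satisfy $\mathbb E[e_i]\le\epsilon$.

Suppose $(z',q')$ is assigned the same $g$, with gaps $e_i'$. Pairing $z_i$ with $q_i'$ and $z_i'$ with $q_i$ gives
$$e_i+e_i'\ge z_iq_i'+z_i'q_i-z_iq_i-z_i'q_i'=(z_i-z_i')(q_i'-q_i).$$
The reversal of the two situations is therefore at most $2\epsilon$. This proves $V(2\epsilon)\le D(\epsilon)$.

### A.3 The second inequality

**Lemma A.2.** *Let $A,B:[0,1]\to[0,\tau]$ be nondecreasing, and let $d=\int_0^1|A-B|$. Then*
$$\int_0^1\!\!\int_0^1\big((u-v)(B(v)-A(u))\big)_+\,du\,dv\ge\frac{d^3}{96\tau^2}.$$

*Proof.* For $h\in[0,1]$, we have $\int_0^{1-h}(A(v+h)-A(v))\,dv\le\tau h$. Hence
$$\int_0^{1-h}\big(B(v)-A(v+h)\big)_+dv\ge\int_0^1(B-A)_+-2\tau h.$$
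The same holds with $A$ and $B$ exchanged. Thus the two lines $|u-v|=h$ together contribute at least $h(d-4\tau h)$. Integrating over $0\le h\le d/(4\tau)$ proves the claim. $\square$

Set
$$\gamma=\frac\epsilon\tau,\qquad\theta=10^{-5}\gamma^5,\qquad r=\Big(\frac{\gamma\theta}3\Big)^2,\qquad L=\frac{2}{r^2}\Big(2V(\theta)+\log\frac\tau\theta\Big).$$
Call client $i$ *heavy* if $p_i>1/L$, and *light* otherwise. There are at most $L$ heavy clients.

**Step 1: smoothing.** Let $\rho_\gamma(x)=\max_{q\in Q}\mathbb E[q_ix_i-\gamma q_i^2/2]$. Since $\mathbb E[q_i^2]\le\tau$, we have $|\rho_\gamma-\rho|\le\epsilon/2$. The maximizer $q(x)$ is the $L_2(p)$ projection of $x/\gamma$ onto $Q$, so it is $1/\gamma$-Lipschitz in that norm. Also $\partial_i\rho_\gamma(x)=p_iq_i(x)$, and convexity makes $q_i(x)$ nondecreasing in $x_i$.

For $x\in[0,1]^n$, put
$$\bar x=\frac{x-\gamma q(x)+\epsilon\mathbf 1}{1+\epsilon}\in[0,1]^n.$$
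The optimality condition for $q(x)$ says that $(\bar x,q(x))$ is a situation. Writing $q=q(x)$ and $q'=q(x')$, we have
$$(1+\epsilon)(\bar x_i-\bar x_i')(q_i'-q_i)=(x_i-x_i')(q_i'-q_i)+\gamma(q_i'-q_i)^2.$$
So the situations arising from $x$ and $x'$ have reversal at least $R(x,x')/2$, where
$$R(x,x')=\mathbb E\big[\big((x_i-x_i')(q_i(x')-q_i(x))\big)_+\big]\in[0,\tau].$$

For $z\in\Gamma^n$, form $\tilde z$ by independently replacing each light coordinate, with probability $\gamma$, by a uniform point of $[0,1]$. Define $P(z)=\mathbf E\rho_\gamma(\tilde z)$. Then $|P-\rho|\le2\epsilon$, and all entries of $\nabla P(z)$ lie in $[0,\tau]$. For light $i$,
$$\nabla P(z)_i(x)=(1-\gamma)\int_0^xA_i^z(u)\,du,\qquad A_i^z(u):=\mathbf E\,q_i(\tilde z^{i\leftarrow u}),$$
and $A_i^z$ is nondecreasing.

**Step 2: distant gradients give reversals in expectation.** Let $\mathcal N$ be a maximal subset of $\{\nabla P(z)\}$ with pairwise distances greater than $\epsilon/2$. Partition it according to the values $\lfloor4\phi_i(x)/\epsilon\rfloor$ for heavy $i$ and $x\in\Gamma$. There are at most $(1+4/\gamma)^{L|\Gamma|}$ classes.

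Take distinct $\nabla P(z)$ and $\nabla P(z')$ in one class. Let $d_i=\int_0^1|A_i^z-A_i^{z'}|$ for light $i$, and $d_i=0$ for heavy $i$. Heavy clients contribute at most $\epsilon/4$ to the distance, so $\mathbb E[d_i]\ge\epsilon/4$.

Draw $\tilde z$ and $\tilde z'$ independently. A light coordinate $i$ is replaced in both with probability $\gamma^2$. Given its new values $u$ and $v$, the product inside $R$ has conditional mean $(u-v)(A_i^{z'}(v)-A_i^z(u))$. Jensen's inequality and Lemma A.2 give
$$\mathbf ER(\tilde z,\tilde z')\ge\frac{\gamma^2\,\mathbb E[d_i^3]}{96\tau^2}\ge\frac{\epsilon^5}{6144\,\tau^4}\ge8\theta.$$
Hence the event $\mathcal E=\{R\ge4\theta\}$ has probability at least $4\theta/\tau$.

**Step 3: concentration.** Define the distance between two outcomes $(x,x')$ and $(y,y')$ by summing $p_i$ over the differing coordinates of both vectors. If this distance is at most $r$, then
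$$|R(x,x')-R(y,y')|\le(\tau+1/\gamma)\big(\|x-y\|_{L_2(p)}+\|x'-y'\|_{L_2(p)}\big)\le\frac2\gamma\sqrt{2r}\le\theta.$$

Let $Z$ be the distance from $(\tilde z,\tilde z')$ to $\mathcal E$. It is a function of the independent light coordinates, and its squared bounded differences sum to at most $2/L$. Therefore
$$\Pr(\mathcal E)\Pr(Z\ge r)\le e^{-L(\mathbf EZ)^2}e^{-L(r-\mathbf EZ)_+^2}\le e^{-Lr^2/2}.$$
By the choice of $L$,
$$\Pr(R<3\theta)\le\Pr(Z\ge r)\le\tfrac14e^{-2V(\theta)}.$$

Let $v=e^{V(\theta)-1}$. Suppose one class has $v+1\le e^{V(\theta)}$ members. Draw an independent $\tilde z$ for each. By a union bound, with positive probability all pairs have $R\ge3\theta$. Step 1 then yields $v+1$ situations with pairwise reversals greater than $\theta$, contradicting Definition 2. Thus
$$\log|\mathcal N|\le V(\theta)+L|\Gamma|\log(1+4/\gamma).$$

**Step 4: the convex hull.** Every point of $\mathcal K(P)$ is within $\epsilon/2$ of some $\phi\in\operatorname{conv}\mathcal N$. Average $k=\lceil2\gamma^{-2}\log(2|\Gamma|)\rceil$ independent elements of $\mathcal N$ drawn with mean $\phi$. The maximal inequality, applied for each client, bounds the expected distance to $\phi$ by $\epsilon/2$. Hence $\mathcal K(P)$ is covered by $|\mathcal N|^k$ balls of radius $\epsilon$.

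Lemma A.1 with $a=2\epsilon$ now gives
$$D(7\epsilon)\le1+k\log|\mathcal N|\le\gamma^{-C}V(\theta),$$
where we used $\gamma\le1/2$ and $V(\theta)\ge1$. $\square$

## B PROOF OF LEMMA 1

The term $\frac1K\sum_jw_jv_j$ in (3) does not depend on $g$. So $\hat\rho_S$ is a maximum of affine functions with slopes $w/K\in[0,\tau/K]^K$. Moreover, $w_jv_j-g^*_{i_j}(w_j)\in[-\tau,\tau]$. These facts prove the deterministic claims.

For the upper bound, fix $w$ and $q$, and choose $g\in\mathcal G$ with $Y_g(z,q)\le\rho(z)+\epsilon$. Since $w_jz_{i_j}-g_{i_j}^*(w_j)\le g_{i_j}(z_{i_j})$, we get
$$\hat\rho_S(z_S)\le\rho(z)+\epsilon+\max_{g\in\mathcal G}\Big\{\frac1K\sum_jg_{i_j}(z_{i_j})-\mathbb E[g_i(z_i)]\Big\}.$$
The last term has expectation at most $b$, by the maximal inequality.

For the lower bound, choose $q$ attaining $\rho(z)$. Put $\bar q=\frac1K\sum_jq_{i_j}$ and $w_j=q_{i_j}/\max(1,\bar q)$. Then $w\in W_K$, and monotonicity of $g_i^*$ gives
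$$\hat\rho_S(z_S)\ge\frac1K\sum_jq_{i_j}z_{i_j}-(\bar q-1)_+-\max_{g\in\mathcal G}\Big\{\frac1K\sum_jg^*_{i_j}(q_{i_j})-\mathbb E[g_i^*(q_i)]\Big\}.$$
The first term has expectation $\rho(z)$. We have $\mathbf E(\bar q-1)_+\le\tau/(2\sqrt K)\le b$, and the maximum has expectation at most $b$. $\square$

## C PROOF OF THEOREM 2

Let $\omega^*$ minimize $f_Q$, and put $T=MK$. Define $h_t(\omega)=\hat\rho_{S_t}\big((f^i(\omega))_{i\in S_t}\big)$ and $H(\omega)=\mathbf Eh_t(\omega)$.

First fix a deterministic set $B\subseteq[T]$ of at most $\delta T$ failed contacts, with $B_t$ its part in round $t$. Let $h_t^B$ be $h_t$ with the failed losses replaced by zero. By Lemma 1, $h_t^B$ is convex and $0\le h_t-h_t^B\le\tau|B_t|/K$.

Algorithm 1 is online projected subgradient descent on the functions $h_t^B$, with step size $1/\sqrt M$. Its subgradients have norm at most 1 because $w\in W_K$. Telescoping $\|\omega_t-\omega^*\|^2$ bounds its regret by $\sqrt M$. Thus
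$$\frac1M\sum_t\big[h_t(\omega_t)-h_t(\omega^*)\big]\le\frac1{\sqrt M}+\tau\delta. \tag{C.1}$$

For this fixed $B$, the iterate $\omega_t$ depends only on earlier cohorts. Given those cohorts,
$$X_t=H(\omega_t)-H(\omega^*)-h_t(\omega_t)+h_t(\omega^*)$$
has mean zero and bounded differences $4\tau/K$ in each of $K$ variables. Its conditional moment generating function is at most $e^{2\lambda^2\tau^2/K}$. Consequently,
$$\Pr\Big(\frac1M\sum_tX_t>u\Big)\le e^{-Tu^2/(8\tau^2)}.$$

There are at most $e^{T\delta\log(e/\delta)}$ sets $B$. With probability at least $2/3$, the runs for all of them therefore satisfy
$$\frac1M\sum_tX_t\le u:=\tau\sqrt{8\delta\log(e/\delta)+\frac{8\log3}{T}}.$$
This covers a failure set chosen after seeing the schedule.

Combining this bound with (C.1), Lemma 1 and convexity of $f_Q$ gives
$$f_Q(\tilde\omega)-f_Q(\omega^*)\le\epsilon+3b+\frac1{\sqrt M}+\tau\delta+u.$$
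The theorem follows from $1/T\le D(\epsilon)/K$ and $\delta\le\sqrt{\delta\log(e/\delta)}$. $\square$

## D PROOF OF THEOREM 3

We keep the notation of Appendix A.1.

### D.1 Stable estimators give small dual families

For $S\in[n]^m$, let $k_i(S)$ be the number of occurrences of client $i$. Let $A(S,z)$ be a function that depends on $z\in\Gamma^n$ only through $z_S$. Write
$$\Delta_i(S,z,x)=A(S,z^{i\leftarrow x})-A(S,z^{i\leftarrow0}).$$

**Lemma D.1.** *Let $S$ consist of $m$ i.i.d. draws from $p$. Suppose $|\mathbf E_SA(S,z)-\rho(z)|\le a$ for all $z\in\Gamma^n$. Suppose also that, for some $\sigma\ge1$ and all $S,z$,*
$$m\sum_{i:\,k_i(S)>0}\frac{\max_x\Delta_i(S,z,x)^2}{k_i(S)}\le\sigma^2. \tag{D.1}$$
*Then $D(2a+3\epsilon)\le Cm\sigma^2\epsilon^{-2}\log^2(1/\epsilon)$.*

*Proof.* Let $P(z)=\mathbf E_SA(S,z)$. For $j\in[m]$, define the array
$$X(S,j,z)_i(x)=\frac{m\,\Delta_i(S^{j\leftarrow i},z,x)}{k_i(S^{j\leftarrow i})}.$$
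The whole array depends on $z$ only through $z_S$, because the value of the inserted client $i$ is overwritten. For $j$ uniform on $[m]$,
$$p_i\,\mathbf EX_i(x)=\sum_{j=1}^m\mathbf E_S\Big[\mathbf 1\{i_j=i\}\frac{\Delta_i(S,z,x)}{k_i(S)}\Big]=\mathbf E_S\Delta_i(S,z,x).$$
Here terms with $k_i(S)=0$ are zero, as is $\Delta_i$ in that case. Thus $\mathbf EX=\nabla P(z)$. The same calculation and (D.1) give $\mathbf E\,\mathbb E\max_xX_i(x)^2\le\sigma^2$.

Take $\phi\in\mathcal K(P)$, and write $\phi=\mathbf E_{z\sim\nu}\nabla P(z)$ for a distribution $\nu$ on $\Gamma^n$. Put $\ell=\lceil128\sigma^2\epsilon^{-2}\log(2|\Gamma|)\rceil$. For $l\le\ell$, draw $S^l$, $j^l$ and $z^l\sim\nu$ independently, and let $X^l=X(S^l,j^l,z^l)$.

We use Massart's lemma (Mohri et al., 2018): for $J$ vectors of Euclidean norm at most $R$, the expected largest inner product with a uniform sign vector is at most $R\sqrt{2\log J}$. Symmetrize, apply this lemma for each client, and then apply Jensen's inequality:
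$$\mathbf E\Big\|\frac1\ell\sum_lX^l-\phi\Big\|\le\frac{2\sqrt{2\log(2|\Gamma|)}}\ell\,\mathbf E\,\mathbb E\sqrt{\sum_l\max_xX_i^l(x)^2}\le2\sigma\sqrt{\frac{2\log(2|\Gamma|)}\ell}\le\frac\epsilon4.$$

Call $(S^l,j^l)_{l\le\ell}$ the *seed*. Its distribution does not depend on $\phi$. For a fixed seed, the average $\frac1\ell\sum_lX^l$ takes at most $|\Gamma|^{m\ell}$ values as the $z^l$ range over $\Gamma^n$. Call these values the seed's *codebook*. By Markov's inequality, each $\phi\in\mathcal K(P)$ is within $\epsilon/2$ of the random codebook with probability at least $1/2$.

Consider any finite subset of $\mathcal K(P)$ with pairwise distances greater than $\epsilon$. Some codebook approximates at least half its members to within $\epsilon/2$, and each codeword approximates at most one. The subset therefore has at most $2|\Gamma|^{m\ell}$ members. A maximal such subset is an $\epsilon$-cover, and Lemma A.1 completes the proof. $\square$

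### D.2 From training to estimation

Fix a successful protocol with $T$ contacts. For $z\in\Gamma^n$ and $t\in\Gamma\setminus\{0\}$, run it on the losses
$$f^i(\omega)=(1-\omega)z_i+\omega t,\qquad\omega\in[0,1].$$
These satisfy Assumption 1, and $f_Q(\omega)=(1-\omega)\rho(z)+\omega t$. Say that the protocol *accepts* if it outputs $\tilde\omega>1/2$. Against every adversary, it accepts with probability at least $2/3$ if $\rho(z)>t+2\epsilon$, and at most $1/3$ if $\rho(z)<t-2\epsilon$.

Given $t$, a contact's entire loss function is determined by one value in $\Gamma$. For a schedule $S\in[n]^T$ and values $v\in\Gamma^T$, let $U_t(S,v)$ and $L_t(S,v)$ be the largest and smallest acceptance probabilities over all admissible failure sets. These probabilities are over the protocol's coins. On a transcript that cannot occur, we let the protocol reject. The adversary can attain either extreme, so
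$$\mathbf E_SL_t(S,z_S)\ge\tfrac23\ \text{ if }\rho(z)>t+2\epsilon,\qquad\mathbf E_SU_t(S,z_S)\le\tfrac13\ \text{ if }\rho(z)<t-2\epsilon. \tag{D.2}$$

If $\delta=0$, put $a_t=U_t=L_t$. If $\delta>0$, let $d_H$ denote Hamming distance and put
$$a_t(S,v)=\min_{v'\in\Gamma^T}\Big\{U_t(S,v')+\frac{d_H(v,v')}{\delta T}\Big\}.$$
This function is $1/(\delta T)$-Lipschitz in $d_H$, and $a_t\le U_t$. We also have $a_t\ge L_t$. Indeed, if $d_H(v,v')\le\delta T$, then failing the differing positions gives a common transcript, so $U_t(S,v')\ge L_t(S,v)$. For any other $v'$, the expression in braces exceeds 1.

Let $r$ be the least odd integer with $r\ge18\log(1/\epsilon)$. Let $\operatorname{Maj}(x_1,\dots,x_r)$ be the probability that most of $r$ independent bits with means $x_1,\dots,x_r$ equal 1. It is affine and 1-Lipschitz in each argument. For a list $S=(S^1,\dots,S^r)$ of $m=rT$ clients, define
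$$A_0(S,z)=\frac1s\sum_{t\in\Gamma\setminus\{0\}}\operatorname{Maj}\big(a_t(S^1,z_{S^1}),\dots,a_t(S^r,z_{S^r})\big)\in[0,1].$$

By (D.2) and Hoeffding's inequality, a summand has expectation at least $1-\epsilon$ when $t<\rho(z)-2\epsilon$, and at most $\epsilon$ when $t>\rho(z)+2\epsilon$. Since the grid spacing is at most $\epsilon$, counting thresholds gives
$$|\mathbf E_SA_0(S,z)-\rho(z)|\le4\epsilon. \tag{D.3}$$

### D.3 With dropouts

Changing $z_i$ changes at most $k_i(S)$ entries of $z_S$. For $A=A_0$, we therefore have $|\Delta_i|\le k_i(S)/(\delta T)$. Condition (D.1) holds with $\sigma=m/(\delta T)=r/\delta$. Lemma D.1 with $a=4\epsilon$ gives
$$D(11\epsilon)\le C\,T\,\delta^{-2}\epsilon^{-2}\log^5(1/\epsilon).$$
This is the first bound of the theorem.

### D.4 Without dropouts

Let $\gamma=\epsilon/\tau$. Form $\tilde z$ by independently replacing each coordinate of $z$, with probability $\gamma$, by a uniform element of $\Gamma$. Define $A(S,z)=\mathbf E_{\tilde z}A_0(S,\tilde z)$. By (D.3), its bias is at most $4\epsilon+\tau\gamma=5\epsilon$.

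Fix $S$ and $z$, and let $u_i(x)=\mathbf E[A_0(S,\tilde z)\mid\tilde z_i=x]$. Then $\Delta_i(S,z,x)=(1-\gamma)(u_i(x)-u_i(0))$. After centering, the variables $u_i(\tilde z_i)$ are projections of $A_0(S,\tilde z)$ onto mutually orthogonal subspaces. Hence
$$\sum_i\operatorname{Var}u_i(\tilde z_i)\le\operatorname{Var}A_0(S,\tilde z)\le\frac14.$$
Each value of $\tilde z_i$ has probability at least $\gamma/|\Gamma|$, so
$$\operatorname{Var}u_i(\tilde z_i)\ge\frac\gamma{2|\Gamma|}\max_x\big(u_i(x)-u_i(0)\big)^2.$$
Condition (D.1) therefore holds with $\sigma^2=m|\Gamma|/(2\gamma)$. Lemma D.1 with $a=5\epsilon$ gives
$$D(13\epsilon)\le C\,T^2\,\tau\,\epsilon^{-4}\log^4(1/\epsilon).$$
This is the second bound. $\square$

## E PROOF OF THEOREM 4

By (2),
$$|f_Q(\omega)-\tilde f_S(\omega)|\le\epsilon+\max_{g\in\mathcal G}\Big|\frac1K\sum_jg_{i_j}(f^{i_j}(\omega))-\mathbb E[g_i(f^i(\omega))]\Big|.$$
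Fix $g$ and a sign, and take the supremum over $\omega$ of the signed deviation. Composing each coordinate with a $\tau$-Lipschitz function multiplies Rademacher complexity by at most $\tau$ (Mohri et al., 2018). By symmetrization, this supremum has expectation at most $2\tau\mathfrak R_K$. It has bounded differences $\tau/K$. A union bound over the $2|\mathcal G|\le e^{D(\epsilon)}$ choices proves the theorem. $\square$

## F PROOF OF PROPOSITION 1

**(a)** For each center $q'$, use $g_i(x)=q_i'x$. If $q$ lies in the ball around $q'$, then
$$Y_g(z,q)=\mathbb E[q_i'z_i]+\mathbb E[(q_i-q_i')_+]\le\rho(z)+\epsilon.$$

**(b)** Given $z$ and $q$, permute $q$ within each type so that it is ordered like $z$. This gives $q'\in Q$. For each type, use the common function
$$g(x)=\int_0^x\max\{q_j':j\text{ has this type and }z_j\le u\}\,du,$$
where an empty maximum is zero. Then $q_i'$ is a subgradient of $g_i$ at $z_i$, relative to $[0,1]$. Hence
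$$Y_g(z,q)=Y_g(z,q')=\mathbb E[q_i'z_i]\le\rho(z).$$
The convex nondecreasing $\tau$-Lipschitz functions on $[0,1]$ vanishing at zero have a uniform $\epsilon/2$-net of log-size at most $C\sqrt{\tau/\epsilon}$ (Bronshtein, 1976). Rounding each type's function to this net changes $Y_g$ by at most $\epsilon$.

**(c)** Let $h_{\mathcal C}$ be the support function of $\mathcal C$. The product of the intervals is compact, so the minimax theorem gives
$$\rho(z)=\inf_{\eta\in\mathbb R^d}\Big\{h_{\mathcal C}(\eta)+\mathbb E\max_{w\in[a_i,b_i]}w\,(z_i-\langle\eta,u_i\rangle)\Big\}.$$
Choose $\eta$ within $\epsilon/2$ of the infimum. For $q\in Q$ and real $\vartheta$, define
$$e_i(\vartheta)=\max_{w\in[a_i,b_i]}(w-q_i)(z_i-\vartheta)=(b_i-q_i)(z_i-\vartheta)_++(q_i-a_i)(\vartheta-z_i)_+.$$
Since $\mathbb E[q_i\langle\eta,u_i\rangle]\le h_{\mathcal C}(\eta)$, we have
$$\mathbb E[q_iz_i+e_i(\langle\eta,u_i\rangle)]\le\rho(z)+\epsilon/2.$$

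Clip $\langle\eta,u_i\rangle$ to $\vartheta_i\in[0,1]$. This cannot increase $e_i$, because $z_i\in[0,1]$. The potential $g_i(x)=a_ix+(b_i-a_i)(x-\vartheta_i)_+$ has $g_i^*(q_i)=(q_i-a_i)\vartheta_i$. Therefore $Y_g(z,q)=\mathbb E[q_iz_i+e_i(\vartheta_i)]$, which is $\tau$-Lipschitz in $\vartheta$ for the $L_1(p)$ norm.

Clipped linear functions on $\mathbb R^d$ have pseudo-dimension at most $d$. By Haussler (1995), they have an $L_1(p)$ net of radius $\zeta$ and size at most $e(d+1)(2e/\zeta)^d$. Taking $\zeta=\epsilon/(2\tau)$ proves (c).

**(d)** Split each region into two halves. Given $x\in\{0,1\}^d$, let all losses in region $j$ equal $x_j$. Give its halves the weights $(2,0)$ if $x_j=1$, and $(0,2)$ otherwise. This is a situation, since losses are constant within regions.

The situations for $x$ and $x'$ have reversal $d_H(x,x')/d$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. A maximal set with pairwise distances greater than $d/4$ thus has at least $e^{d/8}$ members. Hence $V(1/4)\ge d/8$.

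If the regions are pairs, then $f_Q$ is the average over pairs of the larger of the two losses. By the birthday bound, a cohort of $\lceil C\sqrt n\rceil$ clients contains a complete pair with probability at least $1/2$. When it does, choose one of its complete pairs uniformly. By symmetry this pair is uniform over all regions. The subgradient of its larger loss is therefore an unbiased subgradient of $f_Q$, with norm at most 1.

With probability at least $5/6$, a total of $O(\epsilon^{-2})$ cohorts supplies $\lceil36/\epsilon^2\rceil$ such subgradients. Averaged projected subgradient descent with this many steps has expected error at most $\epsilon/6$. By Markov's inequality, its error is at most $\epsilon$ with probability at least $5/6$. Hence $N_0(\epsilon)\le C\sqrt n/\epsilon^2$. $\square$
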